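# Long steps in viscosity approximation of a split feasibility problem with unknown operator norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zhang proved that a viscosity method with step sizes $\beta_n\in(0,1]$ solves every consistent split feasibility problem when $\beta_n\to0$. We ask how far this condition can be relaxed if convergence must hold for all operator norms and all the viscosity weights they allow. We introduce an index $\chi$, a geometric mean of ratios of steps to the gaps before them. For inverse strongly monotone operators, the method always converges if and only if $\chi=0$. For split feasibility problems, $\chi=0$ is sufficient and $\chi\le8$ is necessary. If each step is at most a fixed multiple of its larger neighbour, then $\chi=0$ is necessary there too. The counterexamples are infinite-dimensional. Isolated long steps behave differently: for split feasibility problems, each may be $c$ times as long as the preceding run of vanishing steps, for any fixed $c<3.5911\ldots$, and this constant is optimal.

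**Keywords:** Hilbert space, long steps, monotone mapping, split feasibility problem, viscosity approximation.

**2020 MSC:** 47H05, 47J25, 90C25.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. A mapping $F:C\to H$ is *$\nu$-inverse strongly monotone* ($\nu$-ism) if
$$\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2,\quad\forall x,y\in C.$$
We may assume $0<\nu\le1$. Such a mapping is $1/\nu$-Lipschitz, and a finite sum of $\nu_i$-ism mappings is $(\sum1/\nu_i)^{-1}$-ism. The closed convex set $\Gamma=C\cap F^{-1}(0)$ is always assumed nonempty. A mapping $f:C\to H$ is a *Meir–Keeler contraction* if each $\varepsilon>0$ admits $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$.

The split feasibility problem of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$, where $A$ is a bounded linear operator into a Hilbert space and $Q$ is closed and convex. If it is consistent, its solution set is $\Gamma$ for the ism mapping $F=A^*(I-P_Q)A$. Byrne's method [3] needs steps below $2/\|A\|^2$. Methods that avoid the norm were given in [9, 11]. Using Moudafi's viscosity approximation [13], Yang and Zhang [18] studied
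$$x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)(x_n-\beta_nFx_n)],\tag{1.1}$$
where
$$\alpha_n,\beta_n\in(0,1],\qquad\sum\alpha_n=\infty,\qquad\alpha_n=o(\beta_n).\tag{1.2}$$
They obtained strong convergence, whatever $\nu$ or $\|A\|$ may be, under the further condition $\beta_n\to0$.

Sulaver [16] studied the sharpness of ratio conditions such as $\alpha_n=o(\beta_n)$ for steps below the stability bound. Steps above that bound can accelerate gradient descent when they are tuned to the smoothness constant [1, 6]; see [15] for acceleration with an unknown constant. Our question is which prescribed step sequences can replace $\beta_n\to0$ in [18].

A *step sequence* is a sequence $\{\beta_n\}\subset(0,1]$ with $\sum\beta_n=\infty$. It is *universal* for a class of problems if (1.1) converges in norm to the fixed point of $P_\Gamma f$ for every problem in the class, all weights $\alpha_n$ satisfying (1.2), every Meir–Keeler contraction $f$ and every $x_1\in C$. Put
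$$t_n=\sum_{j\le n}\beta_j,\qquad\Sigma(a,d)=\sum_{a<n<d}\beta_n,\qquad S_\delta=\{t_n:\beta_n\ge\delta\},$$
and define
$$\chi=\sup_{\eta>0}\ \limsup_{m\to\infty}\ \sup_{n_0<\dots<n_m}\Big(\prod_{i=1}^m\frac{\beta_{n_i}}{\eta+\Sigma(n_{i-1},n_i)}\Big)^{1/m}.$$
Theorem 2.1 shows that $\chi=0$ characterizes universality for ism mappings. Theorem 2.3 gives the same criterion for split feasibility problems when the steps have no isolated spikes. Theorem 2.5 shows that, with spikes, split feasibility problems admit strictly more step sequences.

Our lower bounds pass an overshoot from one coordinate to the next. This idea comes from finite-horizon lower bounds for gradient descent: see Kornowski and Shamir [8], Ma and Chen [10], and especially the chain of one-sided Huber functions of Jung, Cho and Yun [7]. The step pattern in Theorem 2.5 is that of projective integration, whose linear stability was analysed by Gear and Kevrekidis [5].

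We use two known results.

**Lemma 1.1** ([12, 17]). *Let $f$ be a Meir–Keeler contraction. Then $f$ is nonexpansive and $P_\Gamma f$ has a unique fixed point. For each $\varepsilon>0$ there is $\kappa<1$ with $\|f(x)-f(y)\|\le\kappa\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

**Lemma 1.2** ([2, Theorem 3.1], [14]). *Let $B$ be maximal monotone and $z\in\operatorname{dom}B$. There is a unique Lipschitz curve $Z:[0,\infty)\to\operatorname{dom}B$ with $Z(0)=z$ and $-\dot Z\in BZ$ a.e. The function $\operatorname{dist}(0,BZ(t))$ is nonincreasing and equals $\|\dot Z(t)\|$ a.e. The operator $F+N_C$ is maximal monotone.*

We call $Z$ the *flow* of $B$. A locally finite set $S\subset\mathbb R$ is *dispersed* if
$$\lim_{m\to\infty}\ \inf\Big\{\frac1m\sum_{i=1}^m\log(1+s_i-s_{i-1}):\ s_0<\dots<s_m\text{ in }S\Big\}=\infty,$$
where $\inf\emptyset=\infty$. Deleting points never increases the sum.

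**Lemma 1.3.** *We have $\chi=0$ if and only if every $S_\delta$ is dispersed. If $\chi>0$, there are $\delta,G>0$ such that for all $m,N$ some indices $N\le n_0<\dots<n_m$ satisfy*
$$\beta_{n_i}\ge\delta\ \ (0\le i\le m),\qquad\sum_{i=1}^m\log(1+t_{n_i}-t_{n_{i-1}})\le Gm.\tag{1.3}$$

*Proof.* If $S_\delta$ is not dispersed, it has arbitrarily large finite subsets whose mean above is at most some $G/2$. Discard the indices below $N$ and cut the rest into pieces with $m$ gaps. For a large enough subset, one piece satisfies (1.3). This gives $\chi\ge\delta e^{-G}$.

Suppose every $S_\delta$ is dispersed, and fix $\eta,\delta\in(0,1]$. If at least half of $\beta_{n_1},\dots,\beta_{n_m}$ are below $\delta$, the geometric mean defining $\chi$ is at most $\sqrt\delta/\eta$. Otherwise more than $m/2$ of the $t_{n_i}$ lie in $S_\delta$. The $i$-th factor is at most $2\eta^{-1}(1+t_{n_i}-t_{n_{i-1}})^{-1}$, so in this case the mean tends to $0$ uniformly as $m\to\infty$. Let $\delta\to0$. □

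An *orbit* is a sequence $y_{n+1}=P_C(y_n-\beta_nFy_n)$, $n\ge k$, with $y_k\in C$. For $x\in C$ put $r(x)=\operatorname{dist}(0,Fx+N_Cx)$ and
$$\pi_n(x)=\max_{z\in C}\{2\beta_n\langle Fx,x-z\rangle-\|x-z\|^2\}=\beta_n^2\|Fx\|^2-\operatorname{dist}(x-\beta_nFx,C)^2.$$
Since $\langle Fx,x-z\rangle\le r(x)\|x-z\|$ for $z\in C$, we have $\pi_n(x)\le\beta_n^2r(x)^2$.

Let $g\ge0$ be a Lipschitz function with
$$\nu\|Fx\|^2\le g(x)^2\le\langle Fx,x-p\rangle,\quad\forall x\in C,\ p\in\Gamma.$$
One choice is $g=\sqrt\nu\|F\|$. For a split feasibility problem with $\nu\|A\|^2\le1$, another is $g(x)=\operatorname{dist}(Ax,Q)$. The second formula for $\pi_n$ gives
$$|\pi_n(x)-\pi_n(y)|+\beta_n|g(x)^2-g(y)^2|=O\big(\beta_n(g(x)+g(y))\|x-y\|\big).\tag{1.4}$$

**Lemma 1.4.** *Suppose there are $\sigma,M>0$ and $k_0$ such that every orbit starting at an index $k\ge k_0$ satisfies*
$$\sum_{n=k}^{m-1}\pi_n(y_n)\le(2-\sigma)\sum_{n=k}^{m-1}\beta_ng(y_n)^2+Mg(y_k)^2,\quad\forall m>k.\tag{1.5}$$
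*Then, under (1.2) and for every Meir–Keeler contraction $f$, the sequence (1.1) converges in norm to $p=P_\Gamma f(p)$.*

*Proof.* Put $h_n=f(x_n)-x_n+\beta_nFx_n$. Then $x_{n+1}=P_C(x_n-\beta_nFx_n+\alpha_nh_n)$, and the projection inequality yields
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\beta_ng(x_n)^2+\pi_n(x_n)+2\alpha_n\langle h_n,x_{n+1}-p\rangle.\tag{1.6}$$
Fix $T\ge2+4(M+1)/\sigma$. Let $k_i$ minimize $g(x_n)$ over the indices with $iT<t_n\le(i+1)T$. With sums over $k_i\le n<k_{i+1}$, put
$$z_i=x_{k_i},\quad\rho_i=1+\|z_i-p\|,\quad a_i=\sum\alpha_n,\quad L_i=\sum\beta_ng(x_n)^2.$$
Then $a_i\to0$, $\sum a_i=\infty$ and $(T-1)g(z_i)^2\le L_{i-1}+L_i$.

Let $y_n$ be the orbit with $y_{k_i}=z_i$. The steps in a block sum to at most $2T+1$. Gronwall's inequality therefore gives, on the block and uniformly in $i$,
$$\|x_n-p\|=O(\rho_i),\qquad\|x_n-y_n\|=O(a_i\rho_i),\qquad\|y_n-z_i\|=O(g(z_i)).$$
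Sum (1.6) over the block, use (1.4) and (1.5), and replace the last inner product by $\langle f(z_i)-z_i,z_i-p\rangle$. The total error is $O(a_i\rho_i(g(z_i)+a_i\rho_i))$, which is at most $g(z_i)^2+O(a_i^2\rho_i^2)$. Hence $V_i=\|z_i-p\|^2+\frac\sigma2L_{i-1}$ satisfies, for large $i$,
$$V_{i+1}\le V_i-\tfrac\sigma4(L_{i-1}+L_i)+2a_i\langle f(z_i)-z_i,z_i-p\rangle+O(a_i^2\rho_i^2).\tag{1.7}$$

Fix $\eta>0$. We claim that, for some $\eta'>0$, we have $V_{i+1}\le V_i-\eta'a_i$ whenever $i$ is large and $V_i\ge\eta$. Otherwise, along a subsequence with $V_i\ge\eta$,
$$0\le\frac{\sigma(L_{i-1}+L_i)}{4a_i}\le2\langle f(z_i)-z_i,z_i-p\rangle+o(\rho_i^2).$$
By Lemma 1.1 there is $\kappa<1$ such that, for $\|z-p\|^2\ge\eta/2$,
$$\langle f(z)-z,z-p\rangle\le-(1-\kappa)\|z-p\|^2+\langle f(p)-p,z-p\rangle.$$
So the subsequence is bounded. It follows that $L_{i-1}+L_i\to0$, $Fz_i\to0$, and eventually $\|z_i-p\|^2\ge\eta/2$. If $z_i\rightharpoonup z$ along a further subsequence, then $\nu\|Fz_i-Fz\|^2\le\langle Fz_i-Fz,z_i-z\rangle\to0$, so $z\in\Gamma$. Thus $\limsup\langle f(p)-p,z_i-p\rangle\le0$, and the last two displays contradict each other.

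If $V_i\le\eta$, then (1.7) gives $V_{i+1}\le\eta+o(1)$. With the claim and $\sum a_i=\infty$, this gives $\limsup V_i\le\eta$. Hence $z_i\to p$, and the block estimates give $x_n\to p$. □

For a function $u$ and a set $E$, write $U(J)=\int_Ju$ and $U_E(J)=\int_{J\cap E}u$.

**Lemma 1.5.** *For an orbit, put $u_n=\langle Fy_n,y_n-y_{n+1}\rangle/\beta_n$ and $u(t)=u_n$ on $[t_{n-1},t_n)$. Let $c=24/\nu^2$, $S=S_{1/c}$ and $E=\bigcup_{\beta_n\ge1/c}[t_{n-1},t_n)$. Then $0\le u_n\le\|Fy_n\|^2$ and, for $s<t$,*
$$u(t)\le c^{\#(S\cap(s,t])}u(s),\qquad U(s,t]\le c(t-s)u(s)+c\,U_E(s,t].\tag{1.8}$$

*Proof.* Let $d_n=(y_n-y_{n+1})/\beta_n$, so that $d_n-Fy_n\in N_Cy_{n+1}$. Then $\|d_n\|^2\le u_n\le r(y_n)\|d_n\|$, whence $u_n\le r(y_n)^2\le\|Fy_n\|^2$. Moreover,
$$r(y_{n+1})^2\le\|d_n-Fy_n+Fy_{n+1}\|^2\le\|d_n\|^2+(1-2\nu/\beta_n)\|Fy_n-Fy_{n+1}\|^2.$$
This is at most $u_n$ if $\beta_n\le2\nu$, and at most $u_n/\nu^2$ in every case. The first inequality follows.

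For the second, let $s\in[t_{j-1},t_j)$. We may assume $t>t_j$. Let $Z$ be the flow of $F+N_C$ from $y_{j+1}$ at time $t_j$, and put $r=r(y_{j+1})$. Then $\|\dot Z\|^2\le r^2\le u(s)/\nu^2$. On $[t_{n-1},t_n)$ put $y=y_n$ and $b=\beta_n$, and let $X$ move linearly from $y_n$ to $y_{n+1}$. Set $\Delta=X-Z$ and $G=Fy-FZ$. The two normal cone inclusions and the ism property give
$$\langle\dot Z+FZ,\Delta\rangle\ge0,\qquad\langle\dot X+Fy,\Delta\rangle\le\langle d_n-Fy_n,y_{n+1}-X\rangle\le bu,$$
$$-\langle G,\Delta\rangle\le-\nu\|G\|^2+b\sqrt u\,\|G\|.$$
Therefore $\frac d{dt}\|\Delta\|^2+\nu\|G\|^2\le3bu/\nu$. With integrals and the supremum taken over $(t_j,t]$,
$$\sup\|\Delta\|^2\le R,\qquad\nu\int\|G\|^2\le R,\qquad\text{where }R=\frac3\nu\int bu.\tag{1.9}$$
Next,
$$\tfrac d{dt}\|Z(t+h)-Z(t)\|^2\le-2\nu\|FZ(t+h)-FZ(t)\|^2.$$
Integrating, dividing by $h^2$ and applying Fatou's lemma gives $\int\|(FZ)'\|^2\le r^2/(2\nu)$.

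A vector in $N_CZ$ is orthogonal to $\dot Z$ wherever the two-sided derivative exists. So $\langle FZ,\dot Z\rangle=-\|\dot Z\|^2$ a.e., and
$$u=-\langle G,\dot X\rangle-\langle FZ,\dot\Delta\rangle+\|\dot Z\|^2.$$
Put $\tau=t-t_j$ and $W=U(t_j,t]$, and integrate the middle term by parts. By continuity, the boundary term obeys $-\langle FZ,\Delta\rangle\le r\|\Delta\|\le r(\sqrt{\tau W}+\tau r)$. Hence
$$W\le\sqrt{RW/\nu}+r\sqrt{\tau W}+r\sqrt{\tau R/(2\nu)}+2\tau r^2\le\tfrac12W+4\tau r^2+2R/\nu.$$
Since $\int bu\le W/c+U_E(t_j,t]$, we obtain $W\le16\tau r^2+cU_E(t_j,t]$. Adding $U(s,t_j]=(t_j-s)u(s)$ finishes the proof. □

The next lemma is where dispersion is used.

**Lemma 1.6.** *Let $S$ be dispersed, $E\subset\bigcup_{s\in S}[s-1,s]$ measurable, $c\ge1$ and $\varepsilon>0$. There is $M$ such that every step function $u\ge0$ satisfying (1.8) on a half-line also satisfies there*
$$U_E(s,t]\le\varepsilon U(s,t]+Mu(s).$$

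*Proof.* Assume $\varepsilon\le1/(4c)$. Put $\theta=1/(2c)$, $p=\theta/4$ and $q=p/24$.

*Step 1: a weighted inequality.* We use the usual self-improvement argument for Muckenhoupt weights. For $T>0$ let $\omega(x)=(1+(t-x)/T)^{-\theta}$. Then
$$\int_s^t\omega u=\omega(s)U(s,t]+\int_s^t\omega'(x)U(x,t]\,dx.$$
Insert (1.8), use $(t-x)\omega'(x)\le\theta\omega(x)$, and absorb the resulting term. This gives
$$\int_s^t\omega u\le2cT^\theta(t-s)^{1-\theta}u(s)+2c\int_{(s,t]\cap E}\omega u.\tag{1.10}$$

*Step 2: the statement at each scale.* Put
$$T_k=T_0^{2^k},\quad\eta_k=2^{k+3}T_k^{-p/2},\quad\varepsilon_k=\sum_{j<k}\eta_j,\quad\gamma_k=\prod_{j<k}(1+2^{-j-1})<3.$$
Take $T_0$ so large that $T_0^{\theta/2}\ge2$ and $\sum\eta_k\le\varepsilon/2$. Let $K=\log(2c)+q\log(1+T_0)$. For an interval $J$, let $w(J)$ be the maximum of $0$ and all numbers
$$Km-q\sum_{i<m}\log(1+s_{i+1}-s_i),\qquad s_1<\dots<s_m\text{ in }S\cap J.$$
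Since $S$ is dispersed, $w$ has a finite upper bound $w_*$. It is monotone, and subadditive on adjacent intervals. Joining maximizing subsets shows that, for disjoint intervals $I_i\subset J$,
$$\sum_i(w(I_i)-\ell)_+\le w(J)\qquad\text{if }\ell\ge q\log(1+|J|).\tag{1.11}$$
We prove by induction on $k$ that
$$U_E(J)\le\varepsilon_kU(J)+e^{\gamma_kw(J)}T_k^{1-p}u(s)\qquad\text{for }J=(s,t],\ |J|\le T_k.\tag{1.12}$$
For $k=0$, let $m=\#(S\cap J)$. Then $U_E(J)\le(m+1)c^mu(s)\le e^{w(J)}u(s)$.

*Step 3: the induction.* Write $T,\eta,\gamma$ for $T_k,\eta_k,\gamma_k$, and put $n=2^{k+1}$ and $\ell=q\log(1+T^2)$. Let $J=(s,t]$ have length at most $T^2$. Cut it, from the left, into $N$ cells of length $T/2$ and a shorter remainder. Divide the $i$-th cell into $n$ equal intervals, and let $B_i$ be one with least $w$. Choose $s_i\in B_i$ with $u(s_i)\le2nU(B_i)/T$, and put $s_0=s$.

For $0\le i\le N$, let $J_i$ run from the left end of $B_i$ to the right end of $B_{i+1}$, except that $J_0$ starts at $s$ and $J_N$ ends at $t$. Then $|J_i|\le T$. With $B_{N+1}=\emptyset$, put
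$$v_i=(w(J_i)-2\ell)_+\le(w(J_i\setminus B_{i+1})-\ell)_++(w(B_{i+1})-\ell)_+.$$
Apply (1.11) to the disjoint intervals $J_i\setminus B_{i+1}$, and again to all $nN$ small intervals. This gives
$$\sum v_i\le(1+1/n)w(J).\tag{1.13}$$

Put $Y_0=Te^{\gamma v_0}u(s)$, and $Y_i=\eta(e^{\gamma v_i}-1)U(B_i)$ for $i\ge1$. Since $e^{2\gamma\ell}\le2T^{p/2}$, the induction hypothesis gives, with $B_0=\emptyset$,
$$U_E(s_i,x]\le\varepsilon_kU(s_i,x]+\eta U(B_i)+Y_i,\qquad x\in J_i,\ x>s_i.\tag{1.14}$$

For $j\ge1$, apply (1.10) from $s$ to the right end of $B_j$. Split this interval at $s_1,\dots,s_{j-1}$ and use (1.14) on each piece. The weight is at most $1$ and varies by a factor at most $2$ on each $J_i$, $i<j$. So the integral over $E$ is at most $2\varepsilon_{k+1}\int\omega u+\sum_{i<j}Y_i$. Since $\varepsilon_{k+1}\le1/(8c)$ and $\omega\ge1/2$ on $B_j$, we get
$$U(B_j)\le8cX_j,\qquad\text{where }X_j=T^{2-\theta}u(s)+\sum_{i<j}Y_i.$$
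As $8c\eta\le1$, this gives $X_{j+1}\le e^{\gamma v_j}X_j$. Also $X_1\le2T^{2-\theta}e^{\gamma v_0}u(s)$ and $2T^{2-\theta}\le T_{k+1}^{1-p}$. By (1.13),
$$\sum Y_i\le e^{\gamma_{k+1}w(J)}T_{k+1}^{1-p}u(s).$$
Summing (1.14) over the pieces of $J$ proves (1.12) for $k+1$.

*Step 4: arbitrary intervals.* Fix $k$ with $e^{3w_*}T_k^{-p}\le\varepsilon/4$. Cut $(s,t]$ into cells $I_i$ of length $T_k/2$ and a shorter remainder. Pick $s_i\in I_i$ with $T_ku(s_i)\le2U(I_i)$. Applying (1.12) between consecutive points of $s,s_1,s_2,\dots,t$ gives the assertion with $M=T_k$. □

We now prepare the counterexamples. Let $a<d$, and let $V$ be a Euclidean space. A mapping $B$ of $\mathbb R\times V\times\mathbb R$ into itself is a *link of gain $K$* for $(a,d)$ if:

- (L1) its last component is nonpositive, and $B(y,0,0)=0$ for $y\le0$;
- (L2) $z_{d+1}-z_d\ge K$ whenever $\xi_n=(y_n,v_n,z_n)$ satisfies $y_{a+1}\ge1$, $v_{a+1}=0$, $z_{a+1}=0$ and
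$$\xi_{n+1}=\xi_n-\beta_nB\xi_n+(p_n,0,0),\qquad p_n\ge0,\quad a<n\le d.$$

**Lemma 1.7.** (a) *Let $\eta>0$, $V=\{0\}$ and $\mu=1/(4(\eta+\Sigma(a,d)))$. The half-space link $B(y,z)=\mu(y-z)_+(1,-1)$ is $2\eta$-ism and has gain $\beta_d/(8(\eta+\Sigma(a,d)))$.*

(b) *Given $\delta\in(0,1]$ and $D,K\ge1$, there is $\nu>0$ with the following property. If $a<j<k<d$, $\min\{\beta_j,\beta_k,\beta_d\}\ge\delta$ and $t_d-t_a\le D$, then $(a,d)$ has a $\nu$-ism link of gain $K$.*

*Proof.* (a) The mapping is $1/(2\mu)$-ism. Each step before $d$ multiplies $y-z$ by at least $1-2\mu\beta_n$. So $y_d-z_d\ge1/2$, and $z_{d+1}-z_d\ge\mu\beta_d/2$.

(b) We let the long steps amplify a fast rotation. Take $V=\mathbb C$, $\phi=1/(4D)$ and $\zeta=\phi+i\omega$ with $\omega\ge16/\delta$. Put
$$\Pi_n=\prod_{a<l<n}(1-\beta_l\zeta),\qquad\Lambda=|1-\Pi_{k+1}|/|\zeta|.$$
Since $|1-\beta_l\zeta|\ge\max\{1-\beta_l\phi,\beta_l\omega\}$, we have $|\Pi_{k+1}|\ge\frac34(\delta\omega)^2$ and $|\Pi_{k+1}|\ge12|\Pi_n|$ for $a<n\le k$. Hence
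$$\Lambda\ge\delta^2\omega/4,\qquad|1-\Pi_n|\le\tfrac14|1-\Pi_{k+1}|\quad(a<n\le k).$$
Put $\epsilon=\Lambda^{-1/2}$, $R=\phi\sqrt\Lambda$ and $\rho=R/(8D)$. Choose $\omega$, depending only on $\delta,D,K$, so that $\Lambda\ge8D$ and $\delta\rho\ge K$. Then $\epsilon\phi\le\rho$. Let
$$B(y,v,z)=(0,\zeta v,0)+\min\{(y+\epsilon\operatorname{Re}v)_+,\phi\}(1,\epsilon,0)+2\nabla h(y,v,z),$$
where $h$ is the Moreau envelope, with parameter $1$, of $\rho/\sqrt2$ times the distance to $\{|v|-z\le R/4\}$.

The last term is a nonnegative multiple of an outward normal to this set, so its last component is nonpositive. For $z\ge0$ it equals
$$\min\{(|v|-z-R/4)_+,\rho\}\,(0,v/|v|,-1).$$
Thus (L1) holds. The three terms are ism with constants $\phi/|\zeta|^2$, $1/2$ and $1/2$, which determines $\nu$.

In (L2), we have $y_n\ge1-\phi D=3/4$. By induction, $z_n=0$ and $v_n=\epsilon\phi(\Pi_n-1)/\zeta$ for $a<n\le k+1$. Indeed, for $n\le k$ this formula gives $|v_n|\le R/4$, so the last term of $B$ vanishes and the middle one is $\phi(1,\epsilon,0)$. Hence $|v_{k+1}|=R$. For $k<n\le d$,
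$$0\le z_n\le\rho D=R/8,\qquad|v_n|\ge\tfrac34R-D(\epsilon\phi+\rho)\ge R/2.$$
So $|v_d|-z_d-R/4\ge\rho$, and $z_{d+1}-z_d=\beta_d\rho\ge K$. □

**Lemma 1.8.** *Let $\delta,\nu\in(0,1]$. Suppose that for each $N$ there are indices $N\le n_0<\dots<n_m$ with $\beta_{n_0}\ge\delta$, and $\nu$-ism links $B_i$ for $(n_{i-1},n_i)$ whose gains satisfy $\prod K_i\ge N$. Then there are a $\nu/2$-ism mapping $F$ on $C=H=\ell^2$ with $F0=0$, a constant mapping $f$, and weights satisfying (1.2), for which a sequence (1.1) is unbounded. If all links are half-space links, then $F=A^*(I-P_Q)A$ for a bounded $A$ and $Q=\{\xi\in\ell^2:\xi_l\le b_l\ \forall l\}$, where $b_l\ge0$.*

*Proof.* Put $\tau_1=0$ and $\tau_{n+1}=(1-\alpha_n)(\tau_n+\beta_n)$. We choose the weights in rounds, keeping $\tau_n$ nondecreasing.

Suppose round $j$ starts at index $k$. Put
$$\tau=\tau_k,\qquad\mu=\frac{\delta}{4(\tau+1)^2},\qquad e_0=\frac{\mu\delta}2.$$
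Choose $N>k$ with $Ne_0>j2^j$ and $\sum_{k\le n<N}\beta_n/(\tau+\beta_n)\ge1$, and take the corresponding indices and links. For $k\le n<n_0$ set $\alpha_n=\beta_n/(\tau+\beta_n)$, which keeps $\tau_n=\tau$. Temporarily set $\alpha_n=0$ for $n_0\le n\le n_m$.

Consider the Euclidean space with coordinates $z^{-1},z^0,\dots,z^m,v^1,\dots,v^m$. Let both $x_1$ and the constant value of $f$ be the unit vector in the direction $z^{-1}$. Let $F_0=\mu(z^{-1}-z^0)_+(1,-1)$ act on $(z^{-1},z^0)$. Given $F_{i-1}$, let $\theta_{i-1}\ge0$ be the maximum of $z_n^{i-1}$ over $n\le n_{i-1}$ in the iteration (1.1) for $F_{i-1}$. Define $e_i=K_ie_{i-1}$ and
$$F_i=F_{i-1}+e_{i-1}B_i\big((z^{i-1}-\theta_{i-1},v^i,z^i)/e_{i-1}\big),$$
where the new term acts on $(z^{i-1},v^i,z^i)$. Define $\theta_m$ in the same way. We claim that the iteration for $F_i$ satisfies
$$z^i_{n_i+1}\ge\theta_i+e_i.\tag{1.15}$$

For $i=0$ we have $z^{-1}_n+z^0_n=1$. Induction on $n$ gives
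$$\mu(1-2\mu\tau)\tau_n\le z_n^0\le\mu\tau_n\qquad(n\le n_0+1).$$
So $\theta_0\le\mu\tau$, and (1.15) follows from $\tau_{n_0+1}\ge\tau+\delta$.

For $i\ge1$, (L1) shows that the iterations for $F_i$ and $F_{i-1}$ agree up to index $n_{i-1}+1$. Afterwards $F_{i-1}$ can only increase $z^{i-1}$, and it does not act on $v^i,z^i$. So (L2) applies. Since $z^i$ is nondecreasing, (1.15) follows.

Thus $z^m_{n_m+1}>j2^j$. Fix $F^{(j)}=F_m$. Now replace the zero weights by positive ones, so small that this strict inequality persists and $\tau_{n+1}\ge\tau_n+\beta_n/2$ at these indices. The next round starts at $n_m+1$.

The resulting weights have $\sum\alpha_n=\infty$ and $\tau_n\uparrow\infty$. Monotonicity of $\tau_n$ gives $\alpha_n\le\beta_n/(\tau_n+\beta_n)$, so (1.2) holds.

Each $F^{(j)}$ vanishes at $0$. It is $\nu/2$-ism, because terms whose indices have the same parity act on disjoint coordinates. On the Hilbert sum of the spaces, let $F$ have components $2^{-j}F^{(j)}(2^j\,\cdot)$, and multiply the $j$-th components of $x_1$ and $f$ by $2^{-j}$. The components evolve independently, and the $j$-th attains a norm exceeding $j$.

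With half-space links, $Fx=\sum_l(\langle a_l,x\rangle-b_l)_+a_l$ with $b_l\ge0$. The vectors $a_l$ are uniformly bounded, and each coordinate occurs in at most two of them. So $Ax=(\langle a_l,x\rangle)_l$ is bounded and gives the stated form. □

## 2. Main results

**Theorem 2.1.** *A step sequence is universal for the class of all ism mappings with $\Gamma\ne\emptyset$ if and only if $\chi=0$. If $\chi>0$, then (1.1) can be unbounded with $C=H=\ell^2$, a constant $f$ and weights satisfying (1.2).*

*Proof.* Let $\chi=0$ and $g=\sqrt\nu\|F\|$. Along an orbit, $\pi_n(y_n)\le2\beta_n^2u_n$. Apply Lemmas 1.3, 1.5 and 1.6 with $\varepsilon=1/c$. On $J=(t_{k-1},t_{m-1}]$ they give
$$\sum_{n=k}^{m-1}\pi_n(y_n)\le\frac2cU(J)+2U_E(J)\le\frac4cU(J)+2Mu_k.$$
Since $u_n\le g(y_n)^2/\nu$ and $4/(c\nu)\le1$, inequality (1.5) holds with $\sigma=1$. Lemma 1.4 gives convergence.

Let $\chi>0$. Take indices as in (1.3) with $m=6l$, and group the gaps into $2l$ consecutive triples. At least $l$ triples contribute at most $6G$ each to the sum in (1.3), and so have total length at most $D=e^{6G}$. Across each of $l$ such triples use Lemma 1.7(b) with gain $K$. Across each remaining gap use a half-space link with $\eta=1$. The product of the gains is at least
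$$\big(K(\delta/8)^3e^{-6G}\big)^l.$$
Fix $K$ so that the base exceeds $1$. The links then have a common ism constant, independent of $l$, and Lemma 1.8 applies. □

If $\beta_n\to0$, each $S_\delta$ is finite, so we recover the convergence theorems of [18]. Let $\mathcal N_\delta(T)$ denote the largest number of points of $S_\delta$ in a closed interval of length $T$.

**Remark 2.2.** For affine ism mappings on $C=H$, it suffices that $\mathcal N_\delta(T)=o(T)$ for every $\delta$.

Indeed, let $B$ be the linear part of $F$. Then $I-2\nu B$ is nonexpansive, so von Neumann's inequality gives
$$\Big\|\prod(I-\beta_jB)\Big\|^2\le\max_{|1-2\nu z|=1}\prod|1-\beta_jz|^2\le\max_{|z|\le1/\nu}\exp\Big(|z|^2\sum\beta_j(\beta_j-2\nu)\Big).$$
For consecutive steps of total length $T$, the sum is at most $\mathcal N_\nu(T)-\nu T$, which is bounded above. Thus $u_n=\|Fy_n\|^2$ satisfies $u_n\le M_0u_j$ for $j\le n$, with a fixed $M_0$. Compare $u_n$ with the average of $u$ over $[t_n-T,t_n]$, or with $u_k$ if that interval begins before the orbit does. This yields
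$$\sum_{\beta_n\ge\nu}u_n\le M_0\mathcal N_\nu(T)\Big(u_k+\frac1T\sum\beta_nu_n\Big),$$
with sums over $k\le n<m$. Since $\pi_n(y_n)=\beta_n^2u_n$, a large $T$ gives (1.5).

We turn to split feasibility problems. A step sequence has *no isolated spikes* if, for some $\kappa\ge1$,
$$\beta_n\le\kappa\max\{\beta_{n-1},\beta_{n+1}\},\quad\forall n\ge2.$$

**Theorem 2.3.** *For the class of consistent split feasibility problems, the following hold.*

(a) *Every step sequence with $\chi=0$ is universal.*

(b) *If $\chi>8$, then (1.1) is unbounded for some consistent system of linear inequalities in $\ell^2$, some constant $f$ and some weights satisfying (1.2).*

(c) *A step sequence with no isolated spikes has $\chi\in\{0,\infty\}$. Hence it is universal if and only if $\chi=0$.*

*Proof.* Part (a) follows from Theorem 2.1.

(b) For some $\eta\le1/8$, the products of the gains $K_i=\beta_{n_i}/(8(\eta+\Sigma(n_{i-1},n_i)))$ are unbounded. Each gain is at most $1/\eta$. Given $N$, take a product exceeding $N\eta^{-N}$. Let $i$ be the first index with $n_i\ge N$ and $K_i\ge1$. Then $\beta_{n_i}\ge8\eta$ and $K_1\cdots K_i\le\eta^{-N}$, so the remaining gains have product exceeding $N$. Apply Lemmas 1.7(a) and 1.8 to $n_i<\dots<n_m$.

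(c) Let $\chi>0$, and take indices as in (1.3) with $m=3l$ and $N=2$. Pair each of $n_0,n_3,\dots,n_{3l}$ with an adjacent integer whose step is at least $\delta/\kappa$. These pairs are disjoint. Among the $2l+1$ sums $\Sigma$ between consecutive selected indices, $l+1$ vanish, and the others satisfy $\prod(1+\Sigma)\le e^{3Gl}$. Letting $l\to\infty$ gives
$$\chi\ge(\delta/\kappa)\,\eta^{-1/2}e^{-3G/2},\quad\forall\eta\in(0,1].$$
Hence $\chi=\infty$. □

This determines how many long steps can be allowed without information on their positions.

**Corollary 2.4.** *Let $\varphi:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing. The following are equivalent.*

(i) *Every step sequence with $\mathcal N_\delta(T)=O(\varphi(T))$ for each $\delta$ is universal for consistent split feasibility problems.*

(ii) $\displaystyle\int_1^\infty\frac{dT}{T\varphi(T)}=\infty$.

*Proof.* Assume (ii). Let $d_1,\dots,d_m$ be the gaps of a finite subset of $S_\delta$. Any $\mathcal N_\delta(T)$ consecutive gaps have total length exceeding $T$. So
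$$\sum_i\min\{d_i/T,1\}\ge\lfloor m/\mathcal N_\delta(T)\rfloor.$$
Integrating against $dT/T$ gives
$$1+\frac1m\sum_i\log(1+d_i)\ge\int_1^\infty\frac1m\Big\lfloor\frac m{\mathcal N_\delta(T)}\Big\rfloor\frac{dT}T.$$
By Fatou's lemma the right side tends to infinity. Hence $S_\delta$ is dispersed, and (i) follows.

Suppose the integral converges. For $j\ge0$ let $h_j=\min\{T\ge4:\varphi(T)\ge2^j\}$. Then
$$\sum_j2^{-j}\log(h_j/4)\le2\int_4^\infty\frac{dT}{T\varphi(T)}<\infty.$$
Put $s_0=0$ and $s_k=s_{k-1}+h_j$, where $2^j$ is the largest power of $2$ dividing $k$. Divide $[s_{k-1},s_k-2]$ into equal steps of length at most $1/k$, and $[s_k-2,s_k]$ into two unit steps. The resulting sequence has no isolated spikes.

The first $m$ gaps of $\{s_k\}$ have mean logarithm at most $\sum_j2^{-j}\log(1+h_j)$. So $S_1$ is not dispersed, and the sequence is not universal by Theorem 2.3(c).

For $T\ge4$, let $j$ be least with $2^j>\varphi(T)$. Then $h_j>T$, so an interval of length $T$ contains at most $2^j\le2\varphi(T)$ points $s_k$. Hence $\mathcal N_\delta(T)\le4\varphi(T)+O(1)$, and (i) fails. □

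For example, a count of order $\log T\log\log T$ is always safe. A count of order $\log T(\log\log T)^2$ can produce unbounded iterates for linear inequalities, although by Remark 2.2 it is safe for all consistent linear equations on $C=H$.

Our last theorem treats isolated spikes. Let $c_*=3.5911\ldots$ be the root of $c\log c=c+1$.

**Theorem 2.5.** *Let $\{\beta_n\}$ be a step sequence that tends to $0$ outside a set of indices $n_1<n_2<\cdots$. Put $\Sigma_k=\Sigma(n_{k-1},n_k)$.*

(a) *If $\limsup\beta_{n_k}/\Sigma_k<c_*$, the sequence is universal for consistent split feasibility problems.*

(b) *If $\beta_{n_k}\to b$, $\Sigma_k\to T>0$ and $b/T>c_*$, it is not universal, even for problems in $\mathbb R$.*

*Proof.* We use the identity
$$\max_{s>0}(s-1)e^{-s/c}=ce^{-1-1/c}.\tag{2.1}$$
The right side is increasing in $c$ and equals $1$ at $c_*$.

(a) Choose $c\in(1,c_*)$ with $\beta_{n_k}\le c\Sigma_k$ for large $k$. By (2.1), $(s-1)^2<e^{2s/c}$ for all $s>0$. Hence
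$$\vartheta:=\sup_{s>0}\frac{s^2}{2s+e^{2s/c}-1}<1,$$
since the quotient tends to $0$ at both ends.

Take $g(x)=\operatorname{dist}(Ax,Q)$ and $\nu\|A\|^2\le1$. We verify (1.5). A step with $\beta_n\le\nu$ has $\pi_n\le\beta_ng^2$. Every other sufficiently late step has an index $n_k$. Put $b=\beta_{n_k}>\nu$, and group this step with the shortest preceding run $m\le n<n_k$ of total length $T\ge b/c$. Then $m>n_{k-1}$ and $\nu/c\le T\le2$. The largest step in the run tends to $0$ as $k\to\infty$.

Let $\gamma=g(y_m)$, which we may assume positive. Let $Z$ be the flow of $F+N_C$ from $y_m$, and write $g_t=g(Z(t))$. Since $F=\nabla(g^2/2)$,
$$\frac d{dt}\log g_t=-\frac{r(Z(t))^2}{g_t^2}\ge-\frac1\nu\quad\text{a.e.}$$
In particular $g_t\ge\gamma e^{-t/\nu}>0$.

The time change $s=\int_0^tg_x\,dx$ turns $Z$ into the flow of $\partial g+N_C$. This operator is maximal monotone because $g$ is continuous and convex. By Lemma 1.2, $r(Z(t))/g_t$ is nonincreasing. With $\lambda=r(Z(T))^2/g_T^2$, we obtain $g_t\ge g_Te^{\lambda(T-t)}$ on $[0,T]$. The definition of $\vartheta$, with $s=b\lambda$, now gives
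$$\pi_{n_k}(Z(T))\le b^2\lambda g_T^2\le2\vartheta\Big(bg_T^2+\int_0^Tg_t^2\,dt\Big).$$
The case $\lambda=0$ is immediate.

Apply the comparison (1.9) starting from $y_m$. On the run, $u_n\le\gamma^2/\nu$, so the orbit stays within $o(1)\gamma$ of $Z$, uniformly over all orbits. The small steps contribute $o(1)\gamma^2$ to $\sum\pi_n$. By (1.4),
$$\sum_{n=m}^{n_k}\pi_n(y_n)\le2\vartheta\sum_{n=m}^{n_k}\beta_ng(y_n)^2+o(1)\gamma^2.$$
The sum on the right is at least a fixed positive multiple of $\gamma^2$. So for large $k$ the right side is at most $(1+\vartheta)\sum\beta_ng(y_n)^2$.

In (1.5), an incomplete group at the beginning contributes $O(g^2)$, with $g$ evaluated at the starting point, by Gronwall's inequality. An incomplete group at the end contains only small steps. Thus (1.5) holds with $\sigma=1-\vartheta$, and Lemma 1.4 applies.

(b) By (2.1), we can choose $\lambda>0$ with $(b\lambda-1)e^{-\lambda T}>1$ and $\lambda\beta_n\ne1$ for all $n$. Take $C=\mathbb R$, $Q=\{0\}$, $A=\sqrt\lambda$, $f=0$, $x_1=1$ and $\alpha_n=\beta_n/(1+t_n)$. Then
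$$|x_{n_k+1}/x_{n_{k-1}+1}|\to(b\lambda-1)e^{-\lambda T}>1,$$
so the iterates are unbounded. □

**Remark 2.6.** In Theorem 2.5, let $\beta_{n_k}\to b$ and $\Sigma_k\to T$ with $0<b/T<c_*$. Then $\chi\ge b/T>0$, so the sequence is universal for split feasibility problems but not for ism mappings. Consequently the spike hypothesis in Theorem 2.3(c) cannot be removed, and the constant $8$ in Theorem 2.3(b) cannot be lowered below $c_*$. For split feasibility problems, we have not classified the sequences with $0<\chi\le8$ that fall outside Theorem 2.5.
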